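\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact]{titlesec}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=3pt}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{assumption}{\normalfont\scshape Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\SSR}{SSR}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textsc{A Short Proof of Asymptotic Normality\\ for Factor Network Autoregressions}}
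\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the central limit theorem of Barigozzi, Cavaliere and Moramarco for the coefficients of a factor network autoregression (FNAR). It rests on one deterministic inequality for the residual of a truncated singular value decomposition, and it never analyzes the estimated node factors or their loadings. We show by example that the theorem is false under its printed hypotheses. We therefore add an identification condition, which cannot be omitted, and tighten the dependence conditions at points where the original argument uses more than it assumes. With these changes all four parts of the theorem follow together, in all of the original asymptotic regimes, and two of the original rate restrictions are not needed.
\end{abstract}

\section{Introduction}

Letting many time series interact through an observed network is a common way of keeping a large autoregression estimable. When the same $N$ nodes are tied by a large number $m$ of networks, a further reduction is called for. The FNAR of \citet{BCM}, hereafter BCM, extracts a few network factors from the $m$ layers and uses them to build the regressors. Its errors have a factor structure of their own.

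The main result of BCM is their Theorem 5.3. It states that two least squares estimators of the FNAR coefficients, computed from $T$ periods, are $\sqrt{NT}$-consistent and asymptotically normal. For the first estimator, the central steps are delegated to \citet{Bai}. For the second, they are carried out through an eight-term expansion of the estimated loadings, supported by an appendix of eighteen lemmas.

This paper works with the least squares residual instead. That residual is what remains of a matrix $L+E$, with $L$ of low rank, once its leading singular components are removed. Three exact identities show that it equals a linear term in $E$ minus a quadratic term, up to an error of order $\|E\|$ times a bound on the quadratic term. A variance computation disposes of the quadratic term, and the normal equations then give the theorem. The estimated network factors require only an elementary eigenvector bound.

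The hypotheses need a word of caution. Proposition \ref{prop:counter} gives a model that satisfies all eleven assumptions of BCM and in which least squares is not $\sqrt{NT}$-consistent. The printed statement therefore has no proof, and what we prove is a corrected statement. Its conclusions are those of BCM and its rate conditions are weaker, but it requires Assumptions \ref{as:dep} and \ref{as:id} below. The example shows that Assumption \ref{as:id} cannot be dropped. We do not claim that Assumption \ref{as:dep} is the weakest possible.

Section \ref{sec:lit} discusses earlier work. Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimators, Section \ref{sec:theory} states the assumptions and results, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{app:main}, and the two lemmas they use are in Appendix \ref{app:lem}.

\medskip
\noindent\textsc{Notation.} We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ip AB:=\tr(A'B)$. The projector on the columns of $A$ is $P_A$, and $M_A:=I-P_A$. A vector of ones is denoted by $\iota$, and $C$ is a constant that does not depend on $m,N,T$ or on any index. For a vector $\vartheta$ and matrices $X_k$, we set $\vartheta\cdot X:=\sum_k\vartheta_kX_k$. We repeatedly use
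\begin{equation}\label{eq:rank}
|\ip AB|\le\sqrt n\,\|A\|\,\|B\|_F,\qquad \|B\|_F\le\sqrt n\,\|B\|,\qquad\text{if }\rk B\le n.
\end{equation}
We also use two textbook facts. The ordered eigenvalues of symmetric matrices $A$ and $B$ differ by at most $\|A-B\|$ (Weyl). The best rank-$q$ approximations in Frobenius norm are the truncated singular value decompositions (SVDs), and these are also best in spectral norm (Eckart--Young--Mirsky).

\section{Related literature}\label{sec:lit}

The FNAR descends from the network autoregression of \citet{Zhu}, and its second estimation step is the interactive effects regression of \citet{Bai}. Bai's proof expands the estimated factors and assumes strictly exogenous regressors.

The closest approach to ours is that of \citet{MW15,MW17}. They expand the profile objective by the perturbation theory of linear operators, allow for predetermined regressors, and obtain the limit distribution when $N$ and $T$ are proportional. The three quadratic terms in \eqref{eq:Q} appear in their score. We also borrow from them the use of \eqref{eq:rank} in proving consistency, and the device of splitting a regressor into a conditional mean and a part of small spectral norm. That low-rank regressors endanger identification is known from their work as well.

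As a matrix result, the second-order expansion of the truncated SVD is Theorem 2 of \citet{Vu}, who derive it from expansions of singular subspaces, with remainder $O(\|E\|_F^3)$. Our contribution is a direct derivation with a sharper remainder. It needs no perturbation series and no subspace expansion. The sharper remainder in turn lets us replace sharp bounds on the norm of a random matrix by a fourth-moment computation.

Finally, our treatment of the network factors uses matrix norms in the manner of \citet{BN}, together with the simplest case of the argument of \citet{DK}.

\section{Model}\label{sec:model}

We observe $N\times N$ networks $W_{j,t}$, $j=1,\dots,m$, and $N$-vectors $y_t$, for $t=0,\dots,T$. They satisfy
\begin{align}
W_{j,t}&=\sum_{k=1}^ru_{jk}F_{k,t}+\cE_{j,t},\label{eq:W}\\
y_t&=\sum_{k=1}^r\beta_k\frac{F_{k,t-1}}Ny_{t-1}+\rho y_{t-1}+\alpha\iota+\Lambda G_t+\epsilon_t.\label{eq:y}
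\end{align}
The $r$ network factors $F_{k,t}$ and the $q$ node factors in $G_t$ are latent. The loadings $U=(u_{jk})$ and $\Lambda$ are nonrandom, and $r$ and $q$ are fixed and known. The parameter of interest is $\theta:=(\beta_1,\dots,\beta_r,\rho,\alpha)'$.

Let $\cW$ be the $m\times N^2T$ matrix whose $j$-th row lists the entries of $W_{j,1},\dots,W_{j,T}$, and define $\cF$ and $\cE$ likewise. Let $y$, $G$ and $\epsilon$ have rows $y_t'$, $G_t'$ and $\epsilon_t'$, $t=1,\dots,T$. The regressors are $T\times N$ matrices: $X_k$ has rows $(F_{k,t-1}y_{t-1}/N)'$ for $k\le r$, $X_{r+1}$ has rows $y_{t-1}'$, and $X_{r+2}=\iota\iota'$. Then
\[
\cW=U\cF+\cE,\qquad y=\theta\cdot X+G\Lambda'+\epsilon.
\]

\section{Estimation}\label{sec:est}

\noindent\textsc{Network factors.} Let the diagonal matrix $\widehat M$ hold the $r$ largest eigenvalues of $\cW\cW'/T$, and let $\widehat V$ hold the corresponding unit eigenvectors. Set
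\[
\widehat U:=\widehat V\widehat M^{1/2}/N,\qquad \widehat w:=\widehat U(\widehat U'\widehat U)^{-1},\qquad \widehat F_{k,t}:=\sum_{j=1}^m\widehat w_{jk}W_{j,t}.
\]
The feasible regressors $\widehat X_k$ use $\widehat F_{k,t}$ in place of $F_{k,t}$. We choose the signs of the eigenvectors so that $\widehat U'U$ has a nonnegative diagonal. Any other choice multiplies the coefficient estimator by a diagonal sign matrix, called $\bar J$ by BCM, and our results then apply to $\bar J\widehat\theta$.

\medskip
\noindent\textsc{FNAR coefficients.} Let $\Theta\subseteq\mathbb R^{r+2}$ contain a neighborhood of $\theta$; it may be the whole space. The estimator $\widehat\theta$ is any minimizer over $\Theta$ of
\begin{equation}\label{eq:ssr}
\SSR(\vartheta):=\min_{\rk B\le q}\|y-\vartheta\cdot\widehat X-B\|_F^2.
\end{equation}
Write $R:=y-\widehat\theta\cdot\widehat X$ and let $[R]_q$ be its rank-$q$ truncated SVD. At an interior minimizer, varying $\vartheta$ with $B=[R]_q$ held fixed gives
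\begin{equation}\label{eq:normal}
\ip{\widehat X_k}{R-[R]_q}=0,\qquad k=1,\dots,r+2.
\end{equation}
If $\widehat G$ and $\widehat\Lambda$ span the leading left and right singular spaces of $R$, then $R-[R]_q=M_{\widehat G}R=RM_{\widehat\Lambda}$. These two expressions turn \eqref{eq:normal} into the equations defining BCM's estimators $\widehat\theta^\dag$ and $\widehat\theta^*$. BCM interpret both as minimizers of the least squares criterion, so $\widehat\theta$ stands for either one.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

The first three assumptions collect what we use from BCM. Below, $p$ and $p'$ range over the $N^2$ positions of a network matrix. The $\sigma$-field $\mathcal C$ is generated by all the $F_{k,t}$ and $G_t$, and $\mathcal H$ is generated by $\mathcal C$ and all the $\epsilon_t$ and $y_t$.

\begin{assumption}[Multilayer network]\label{as:net}\
\begin{enumerate}
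\item $|u_{jk}|\le C$ and $\cF\cF'=N^2TI_r$. The matrix $U'U/m$ is diagonal, and its diagonal converges to a positive, strictly decreasing vector.
\item $\E\|F_{k,t}\|_F^4\le CN^4$ and $\E[\cE_{j,t}(p)^4]\le C$.
\item $\E\|\cF\cE'\|_F^2\le CmN^2T$ and $\E\|\cE\cE'-\E[\cE\cE']\|_F^2\le Cm^2N^2T$.
\item $|\E[\cE_{j,t}(p)\cE_{l,s}(p')]|\le c_{jl,ts}(p,p')$, where the constants $c_{jl,ts}(p,p')$ satisfy $\sum_l\sum_{p,p'}c_{jl,ts}(p,p')\le CN^2\varrho^{|t-s|}$ for some fixed $\varrho\in(0,1)$.
\end{enumerate}
\end{assumption}

These conditions come from BCM's Assumptions 1--4, which we read in three places as their proofs require. The entries of $U'U/m$ stay distinct in the limit. The sum in (iv) includes $l=j$. The second bound in (iii) controls the sum of the variances of the entries of $\cE\cE'$, as needed in their Lemma E.5(ii), whereas their printed Assumption 2(v) controls the variance of a sum of entries.

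\begin{assumption}[FNAR errors]\label{as:err}\
\begin{enumerate}
\item $\Lambda'\Lambda/N$ and $G'G/T$ converge in probability to constant positive definite matrices.
\item The $\epsilon_{it}$ have mean zero and variance $\sigma_i^2\le C$, and are uncorrelated across $i$ and $t$. The process $\{\epsilon_t\}$ is independent of $\mathcal C$.
\end{enumerate}
\end{assumption}

This is implied by BCM's Assumptions 6--8.

\begin{assumption}[CLT for the score]\label{as:clt}
Let $Z_k:=M_GX_kM_\Lambda$, and let the vector $Z_{it}$ collect the $(t,i)$ entries of $Z_1,\dots,Z_{r+2}$. Then
\[
\frac1{NT}\big(\ip{Z_k}{Z_l}\big)_{k,l}\overset p\to\Sigma_{ZZ},\qquad
\frac1{\sqrt{NT}}\big(\ip{Z_k}\epsilon\big)_k\overset d\to\mathcal N(0,\Omega),
\]
where $\Sigma_{ZZ}:=\lim N^{-1}\sum_i\E[Z_{it}Z_{it}']$ and $\Omega:=\lim N^{-1}\sum_i\sigma_i^2\E[Z_{it}Z_{it}']$ are positive definite.
\end{assumption}

This is BCM's Assumption 11. They state it twice, for two arrays. Under their normalization $G'G/T=I_q$, one array lists the columns of the matrices $Z_k$ and the other lists their rows. In their notation, therefore, $\Sigma_{WW}=\Sigma_{ZZ}$ and $D_1=D_2=\Omega$.

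The next two assumptions are our additions.

\begin{assumption}[Dependence]\label{as:dep}\
\begin{enumerate}
\item $\Var(\mathrm{vec}(\epsilon)'B\,\mathrm{vec}(\epsilon))\le C\|B\|_F^2$ for every nonrandom $NT\times NT$ matrix $B$.
\item $|\rho|<1$, $\E[y_{it}^4]\le C$, and $\sup_t\E\|\Var(y_t\mid\mathcal C)\|^2=o(N^2)$.
\item Assumption \ref{as:net}(iv) holds with the expectation taken conditionally on $\mathcal H$.
\end{enumerate}
\end{assumption}

Part (i) with $B=I$ is BCM's Assumption 6(ix), which the proof of their Lemma E.17 applies to other quadratic forms too. Part (i) holds for independent errors with bounded fourth moments; see \citet{Yaskov} for dependent errors.

Part (ii) replaces their stability condition, Assumption 9. The bound on $\E[y_{it}^4]$ is used in the proof of their Proposition B.1. The last condition says that the idiosyncratic shocks do not build up a pervasive factor in $y_t$. It takes the place of strict exogeneity, which the results of \citet{Bai} require and which an autoregression violates. Suppose, for example, that the spectral norm and the absolute row sums of $\rho I+N^{-1}\sum_k\beta_kF_{k,t}$ are at most $c<1$. Under BCM's Assumptions 6 and 7, the moving average form of the causal solution then gives $\E[y_{it}^4]\le C$ and $\|\Var(y_t\mid\mathcal C)\|\le C$.

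Part (iii) holds when the network noise is independent of the other processes. It replaces their Assumption 10, which bounds certain sums without projectors but is applied to sums that contain estimated projectors.

\begin{assumption}[Identification]\label{as:id}
Let $\vartheta^\circ$ denote $\vartheta$ without its intercept. If random $\vartheta\in\Theta$ and $B$, with $\rk B\le q$, satisfy
\[
\|G\Lambda'+(\theta-\vartheta)\cdot X-B\|_F=o_p\big(\sqrt{NT}\,(1+\|\vartheta^\circ\|)\big),
\]
then $\vartheta\overset p\to\theta$.
\end{assumption}

In words, no other coefficient reproduces the systematic part of the model. BCM have no condition of this kind, and Assumption A of \citet{Bai} cannot serve because it rules out an intercept.

For bounded $\Theta$, Assumption \ref{as:id} follows from the others when the node factors have an unpredictable component. Specifically, suppose that a $T\times q$ matrix $\Psi$ has $\|\Psi\|=O_p(\sqrt T)$ and $\|\Psi'X_k\|=o_p(T\sqrt N)$, and that $\Psi'G/T$ has a nonsingular probability limit. The natural choice for $\Psi$ is the matrix of innovations of $G_t$. The display then gives $\Psi'B=\Psi'G\Lambda'+o_p(T\sqrt N)$. With probability tending to one this matrix has rank $q$, so its row space is that of $B$, and this space approaches the column space of $\Lambda$. Hence $\|BM_\Lambda\|_F$ is $o_p(\sqrt{NT})$, and so is $\|(\theta-\vartheta)\cdot Z\|_F$. Assumption \ref{as:clt} now yields $\vartheta\overset p\to\theta$.

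\subsection{The residual of a low-rank approximation}

Let $L=V_1DV_2'$ be the compact SVD of a $T\times N$ matrix of rank $q$, with smallest positive singular value $s$. Put $L^+:=V_2D^{-1}V_1'$, $P_i:=V_iV_i'$ and $M_i:=I-P_i$. For a $T\times N$ matrix $E$, define $E^\perp:=M_1EM_2$ and
\begin{align}
Q(E)&:=M_1EL^+EM_2+L^{+\prime}E'E^\perp+E^\perp E'L^{+\prime},\label{eq:Q}\\
\mu(E)&:=\|EV_2\|\,\|V_1'E\|+\|V_2'E'E^\perp\|+\|E^\perp E'V_1\|.\label{eq:mu}
\end{align}
Clearly $\rk Q(E)\le3q$ and $\|Q(E)\|\le\mu(E)/s$.

\begin{proposition}[Residual expansion]\label{prop:res}
There is an absolute constant $C$ such that, if $\|E\|\le s/C$, the residual $K:=L+E-[L+E]_q$ satisfies
\[
K=E^\perp-Q(E)+\Delta,\qquad \rk\Delta\le7q,\qquad \|\Delta\|\le Cs^{-2}\|E\|\,\mu(E).
\]
\end{proposition}

The gain over a cubic remainder is that $\mu(E)$ retains the cancellation in products of noise matrices. If $\mu(E)$ has the order of the estimation error, then $\Delta$ is negligible as soon as $\|E\|/s\to0$, however slowly.

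\subsection{Asymptotic properties of the FNAR coefficients}

\begin{theorem}[CLT for the FNAR coefficients]\label{th:main}
Let Assumptions \ref{as:net}--\ref{as:id} hold, and let $m,N,T\to\infty$ with $\sqrt{NT}/m\to0$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $T/N\to0$; or
\item $\sqrt T/N\to0$ and $\sigma_i^2=\sigma^2$ for all $i$.
\end{enumerate}
Then, for both $\widehat\theta=\widehat\theta^\dag$ and $\widehat\theta=\widehat\theta^*$,
\[
\sqrt{NT}(\widehat\theta-\theta)=\Sigma_{ZZ}^{-1}\frac1{\sqrt{NT}}\big(\ip{Z_k}\epsilon\big)_k+o_p(1)\overset d\to\mathcal N\big(0,\Sigma_{ZZ}^{-1}\Omega\Sigma_{ZZ}^{-1}\big).
\]
In case (b) the limiting covariance is $\sigma^2\Sigma_{ZZ}^{-1}$. Without Assumption \ref{as:id}, the same conclusions hold for every consistent solution of \eqref{eq:normal}.
\end{theorem}

Three comments are in order. First, case (a) gives the conclusions of parts (i) and (iii) of BCM's Theorem 5.3, and case (b) gives those of parts (ii) and (iv). Their further requirements $N/m\to0$ and $\sqrt N/T\to0$ are not used.

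Second, the zero mean of the limit is inherited from Assumption \ref{as:clt}, as it is in BCM. With autocorrelated node factors, the mean of $\ip{Z_k}\epsilon$ can be of order $N$ \citep{Nickell,MW17}. That assumption may therefore itself restrict $N/T$.

Third, some addition to the printed hypotheses is unavoidable.

\begin{proposition}[Failure without identification]\label{prop:counter}
There is a strictly stationary model \eqref{eq:W}--\eqref{eq:y}, and a sequence $(m,N,T)$, that satisfy BCM's Assumptions 1--11, our Assumptions \ref{as:net}--\ref{as:dep}, and the rate conditions of BCM's Theorem 5.3(i) and (iii), and for which no sequence of minimizers of \eqref{eq:ssr} over $\mathbb R^{r+2}$ is $\sqrt{NT}$-consistent.
\end{proposition}

\section{Conclusions}\label{sec:concl}

The limit theory for the FNAR coefficients can be read off the least squares residual. One matrix inequality and two lemmas cover both estimators and both variance regimes. The theorem needs a global identification condition, which on a bounded parameter space holds when the node factors have an unpredictable component. We leave open how far Assumption \ref{as:dep} can be relaxed.

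\appendix
\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Proposition \ref{prop:res}}

By homogeneity take $s=1$. Write $\widehat L:=[L+E]_q$, $H:=\widehat L-L=E-K$ and $\Gamma:=K-E^\perp$. Since $L$ has rank $q$, we have $\|K\|\le\|E\|$, and hence $\|H\|,\|\Gamma\|\le2\|E\|$.

For $\|E\|\le1/4$, the matrix $V_1'\widehat LV_2=D+V_1'HV_2$ has inverse $D^{-1}+O(\|E\|)$. The columns of $\widehat LV_2$ then span those of $\widehat L$, which gives the skeleton identity $\widehat L=\widehat L\Pi\widehat L$ with $\Pi:=V_2(V_1'\widehat LV_2)^{-1}V_1'$. The SVD also gives $\widehat L'K=0$ and $K\widehat L'=0$. Substituting $\widehat L=L+H$ in these three identities, we get
\[
M_1HM_2=M_1H\Pi HM_2,\qquad P_1K=-L^{+\prime}H'K,\qquad KP_2=-KH'L^{+\prime}.
\]
Since $K=M_1(E-H)M_2+P_1K+M_1KP_2$, it follows that
\begin{equation}\label{eq:exact}
-\Gamma=M_1H\Pi HM_2+L^{+\prime}H'K+M_1KH'L^{+\prime}.
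\end{equation}
On the right, $H=E-E^\perp-\Gamma$ enters only through $HV_2$ and $V_1'H$, so it can be replaced by $E-\Gamma$. Also $K=E^\perp+\Gamma$. The resulting terms that contain $\Gamma$ are $O(\|E\|\|\Gamma\|)$. The others add up to $Q(E)$ with $\Pi$ in place of $L^+$ in its first term, and this replacement costs $O(\|E\|\,\|EV_2\|\,\|V_1'E\|)$. Thus $\Delta=\Gamma+Q(E)$ satisfies
\[
\|\Delta\|\le C\|E\|\big(\|\Gamma\|+\mu(E)\big)\le C\|E\|\big(\|\Delta\|+2\mu(E)\big).
\]
For $C\|E\|\le1/2$ we absorb $\|\Delta\|$ on the left and obtain the bound. Finally, $\Gamma=P_1E+M_1EP_2+L-\widehat L$ has rank at most $4q$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:th}

Put $\kappa:=(NT)^{-1/2}$, and let $x_k,\widehat x_k,z_k,e$ be $\kappa$ times $X_k,\widehat X_k,Z_k,\epsilon$. Define $\perp$, $Q$ and $\mu$ from $L:=\kappa G\Lambda'$. By Assumption \ref{as:err}(i), with probability tending to one $L$ has rank $q$ and $s$ is bounded away from zero. We work on this event, on which $M_1=M_G$, $M_2=M_\Lambda$ and $x_k^\perp=z_k$. Lemma \ref{lem:noise} shows that $\|x_k\|_F$ and $\|e\|_F$ are $O_p(1)$, and that $\|e\|^2=O_p(T^{-1}+N^{-1/2})$.

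Let $\delta:=\widehat\theta-\theta$, $g_k:=\widehat x_k-x_k$ and $\bar g:=\max_k\|g_k\|_F$. Lemma \ref{lem:first} gives $\bar g=O_p((mN)^{-1/2})+o_p(\kappa)$. In both cases (a) and (b),
\[
\frac{T^{-1}+N^{-1/2}}{\kappa^2mN}=\frac1m+\frac{\sqrt{NT}}m\,\frac{\sqrt T}N\to0,\qquad \frac1{\kappa mN}\to0.
\]
Together with the last assertion of Lemma \ref{lem:first}, this yields
\begin{equation}\label{eq:g}
\bar g\,(\|e\|+\bar g)=o_p(\kappa),\qquad \ip{z_l}{g_k}=o_p(\kappa),\qquad \ip{e^\perp}{g_k}=o_p(\kappa).
\end{equation}
We write $\widehat L:=\kappa[R]_q$ and $K:=\kappa R-\widehat L$.

\medskip
\noindent\textsc{Consistency.} Let $B:=L-\delta\cdot x-\widehat L$ and $\tau:=1+\|\widehat\theta^\circ\|$. Then $K=e+B-\widehat\theta\cdot g$, and $g_{r+2}=0$. Comparing the minimizer with $(\theta,L)$ gives $\|K\|_F\le\|e-\theta\cdot g\|_F$. Hence $\|e+B\|_F\le\|e\|_F+o_p(\tau)$, and squaring gives
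\[
\|B\|_F^2\le-2\ip eB+o_p(\tau^2).
\]
The matrix $B+\sum_{k\le r+1}\delta_kz_k$ has rank at most $4q+1$, and $\ip e{z_k}=O_p(\kappa)$ by Assumption \ref{as:clt}. So \eqref{eq:rank} gives $\ip eB=o_p(\|B\|_F+\tau)$. Therefore $\|B\|_F=o_p(\tau)$, and $\delta=o_p(1)$ by Assumption \ref{as:id}. In particular, \eqref{eq:normal} holds with probability tending to one. The rest of the proof uses only these last two facts about $\widehat\theta$.

\medskip
\noindent\textsc{Linearization.} We have $\kappa R=L+e+h$, where $h:=-\delta\cdot\widehat x-\theta\cdot g$ and $\|e+h\|=o_p(1)$. By \eqref{eq:Q}, \eqref{eq:mu} and \eqref{eq:g}, replacing $e$ by $e+h$ changes $Q$ and $\mu$ by
\[
O_p\big(\|h\|(\|e\|+\|h\|)\big)=o_p(\kappa+\|\delta\|).
\]
Moreover, $\mu(e)=O_p(\kappa)$ by Lemma \ref{lem:noise}. Proposition \ref{prop:res} thus gives
\[
K=e^\perp-\delta\cdot\widehat x^\perp-\theta\cdot g^\perp-Q(e)+o_p(\kappa+\|\delta\|).
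\]
The remainder has bounded rank, so this holds in Frobenius norm. Now take the inner product with $\widehat x_k=x_k+g_k$. The left side vanishes by \eqref{eq:normal}. By \eqref{eq:g}, Assumption \ref{as:clt} and Lemma \ref{lem:noise}, the terms on the right satisfy
\begin{align*}
\ip{\widehat x_k}{e^\perp}&=\ip{z_k}e+o_p(\kappa),&
\ip{\widehat x_k}{\widehat x_l^\perp}&=(\Sigma_{ZZ})_{kl}+o_p(1),\\
\ip{\widehat x_k}{g_l^\perp}&=\ip{z_k}{g_l}+O(\bar g^2)=o_p(\kappa),&
\ip{\widehat x_k}{Q(e)}&=o_p(\kappa).
\end{align*}
Consequently
\[
\Sigma_{ZZ}\,\delta=\big(\ip{z_k}e\big)_k+o_p(\kappa+\|\delta\|).
\]
Since $\ip{z_k}e=O_p(\kappa)$, we get $\delta=O_p(\kappa)$, so the remainder is $o_p(\kappa)$. Dividing by $\kappa$ and applying Assumption \ref{as:clt} completes the proof. In case (b), $\Omega=\sigma^2\Sigma_{ZZ}$ by definition. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

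\noindent\textsc{The model.} Let $T$ be a multiple of $4$, $N=2\lceil T^{4/3}\rceil$ and $m=N^2$. Then $T/N$, $\sqrt N/T$, $N/m$ and $\sqrt{NT}/m$ all tend to zero. Let $a$ and $b$ be the indicator vectors of the odd and even nodes. Let $\{\gamma_t\}$ and $\{G_t\}$ be uniformly random shifts of the periodic sequence $1,1,-1,-1,\dots$. Take $r=q=1$ and
\[
U=\iota,\qquad F_{1,t}=\sqrt2\,(\gamma_{t+1}ab'+ba'),\qquad \Lambda=a,\qquad \theta=(0,0,2)'.
\]
The $\epsilon_{it}$ are centered normal, with variance $1$ for odd $i$ and $2$ for even $i$. The $\cE_{j,t}$ have zero diagonal and standard normal entries elsewhere. The two shifts and all these normal variables are independent. As in BCM's simulations, the networks have no self-loops and their row sums are not normalized.

Set $f_t:=2+G_{t-1}$, $\eta_t:=2\gamma_tb'\epsilon_{t-1}/N$ and $\zeta_t:=2a'\epsilon_{t-1}/N$. Stacking over $t$, we have
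\begin{equation}\label{eq:X1}
\sqrt2X_1=(2\gamma+\eta)a'+(f+\zeta)b'.
\end{equation}

\noindent\textsc{The assumptions.} BCM's Assumptions 1, 4 and 6--9 hold by inspection, since $\|F_{1,t}\|_F^2=N^2$, $G_t^2=1$ and $\beta_1=\rho=0$. The sums in their Assumption 5 are exactly normal. The sums in their Assumptions 2, 3 and 10 have uncorrelated terms, because $\cE$ is Gaussian white noise independent of the other processes, and adding the variances gives the required bounds. Our Assumptions \ref{as:net}, \ref{as:err} and \ref{as:dep} hold for the same reasons.

It remains to check Assumption \ref{as:clt}, which is their Assumption 11. Let $G_-$ and $\epsilon_-$ denote the lagged arrays. The vectors $\iota$, $G$ and $G_-$ are orthogonal, so
\[
\sqrt2Z_1=fb'+M_G\zeta b',\qquad Z_2=2\iota b'+\epsilon_--P_G\epsilon_--M_G\epsilon_-P_a,\qquad Z_3=\iota b'.
\]
The three terms that contain projectors have entries with second moment $O(1/T)$. Given $G$, their inner products with $\epsilon$ are Gaussian quadratic forms of variance $O(N)$. The means are $O(N/T)$, because $|\sum_{t<T}G_tG_{t+1}|=1$. These three terms are therefore negligible.

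What remains of $(Z_1,Z_2,Z_3)$ is a fixed invertible combination of $G_-b'$, $\epsilon_-$ and $\iota b'$. Their Gram matrix divided by $NT$ converges to $\mathrm{diag}(1/2,3/2,1/2)$. Given $G$, their inner products with $\epsilon$, divided by $\sqrt T$, are sums over nodes of independent centered vectors with bounded fourth moments. The average covariance of these vectors is $\mathrm{diag}(1,5/2,1)$. Both diagonal matrices agree with the expectations prescribed in Assumption \ref{as:clt}, and Lyapunov's theorem gives the normal limit.

\medskip
\noindent\textsc{A better fit away from $\theta$.} Condition on the event $\gamma=G$, which has probability $1/4$, and put $\vartheta^*:=(1/\sqrt2,0,2)'$. By \eqref{eq:X1},
\[
y-\vartheta^*\cdot X=-\tfrac12fb'+\big\{\epsilon-\tfrac12\eta a'-\tfrac12\zeta b'\big\},\qquad
y-\vartheta\cdot X=Ga'+\big\{\epsilon+(\theta-\vartheta)\cdot X\big\}.
\]
Fix $c>0$ and let $\vartheta$ range over $\|\vartheta-\theta\|\le c/\sqrt{NT}$; all bounds below are uniform in $\vartheta$. Each right side is a rank-one matrix with $s\asymp\sqrt{NT}$ plus a matrix $E$ with $\|E\|=O_p(\sqrt N)$. Here we use that a $T\times N$ matrix with independent centered normal entries of bounded variance has norm $O_p(\sqrt N+\sqrt T)$ \citep[Theorem 4.4.5]{Ver}.

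By Proposition \ref{prop:res} and \eqref{eq:rank}, the residual sum of squares is $\|E^\perp\|_F^2+O(\|E\|^3/s)$, and the last term is $O_p(N/\sqrt T)=o_p(T)$. By Lemma \ref{lem:first}, $\|\widehat X_1-X_1\|_F=O_p(N^{-1/2})$. Using $\widehat X$ in place of $X$ therefore changes the sum of squares by only $O_p(\sqrt T)$.

Let $S_0:=\|\epsilon\|_F^2-3N/2$. Computing the means and variances of the projections of $\epsilon$ gives
\[
\|M_G\epsilon M_a\|_F^2=S_0-T+O_p(\sqrt N),\qquad \|M_f\epsilon M_b\|_F^2=S_0-2T+O_p(\sqrt N).
\]
At $\vartheta$ we have $E^\perp=M_G\epsilon M_a+(\theta-\vartheta)\cdot Z$, and by Assumption \ref{as:clt} the second term changes $\|E^\perp\|_F^2$ by $O_p(1)$. At $\vartheta^*$ we have $E^\perp=M_f\epsilon M_b-\frac12M_f\eta a'$, where $\|\frac12\eta a'\|_F^2=T/2+o_p(T)$. The cross term $\eta'M_f\epsilon a$ is $O_p(\sqrt T)$, since $\eta$ involves only even nodes and $\epsilon a$ only odd nodes. Hence
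\[
\SSR(\vartheta)=S_0-T+o_p(T),\qquad \SSR(\vartheta^*)\le S_0-3T/2+o_p(T).
\]
It follows that $\liminf\mathrm P(\sqrt{NT}\|\widehat\theta-\theta\|>c)\ge1/4$ for every $c$. \qed

\section{Auxiliary lemmata}\label{app:lem}

\begin{lemma}[Estimated regressors]\label{lem:first}
Let Assumptions \ref{as:net} and \ref{as:dep} hold, with $\sqrt{NT}/m\to0$. Then $\widehat X_k=X_k+\Xi_k+\Phi_k$, where
\[
\|\Phi_k\|_F=O_p\big(N^{-1/2}+\sqrt{NT}/m\big),\qquad \|\Xi_k\|_F=O_p\big(\sqrt{T/m}\big).
\]
Moreover, $\ip A{\widehat X_k-X_k}=o_p(1)$ for every $\mathcal H$-measurable $A$ with $\|A\|_F=O_p(1)$.
\end{lemma}

\begin{proof}
Only $k\le r$ needs proof. Put $\omega:=(N\sqrt T)^{-1}+m^{-1}$. By Assumption \ref{as:net}(iv), the absolute row sums of the symmetric matrix $\E[\cE\cE']$, and hence its norm, are at most $CN^2T$. Expanding $\cW\cW'$ and using Assumption \ref{as:net}(i) and (iii), we get
\[
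d:=\Big\|\frac{\cW\cW'}{mN^2T}-\frac{UU'}m\Big\|\le\frac{2\|U\|\,\|\cF\cE'\|+\|\cE\cE'\|}{mN^2T}=O_p(\omega).
\]
Let $(\widehat\lambda_k,\widehat v_k)$ and $(\lambda_k,v_k)$ be the $k$-th eigenpairs of the two matrices on the left, so that $v_k$ is the normalized $k$-th column of $U$. Then $|\widehat\lambda_k-\lambda_k|\le d$, and so $\|(UU'/m-\lambda_kI)\widehat v_k\|\le2d$. The eigenvalue $\lambda_k$ stays away from all the others, so $\widehat v_k=v_k+O_p(\omega)$ under our sign convention.

Let $w:=U(U'U)^{-1}$. The $k$-th columns of $\widehat w$ and $w$ are $\widehat v_k(m\widehat\lambda_k)^{-1/2}$ and $v_k(m\lambda_k)^{-1/2}$. Thus $\|\widehat w-w\|=O_p(\omega/\sqrt m)$.

Let $Y_j$ have rows $(W_{j,t-1}y_{t-1}/N)'$, so that $\widehat X_k=\sum_j\widehat w_{jk}Y_j$, and put $\Phi_k:=\sum_j(\widehat w_{jk}-w_{jk})Y_j$. The bounds $\E\|W_{j,t}\|_F^4\le CN^4$ and $\E\|y_t\|^4\le CN^2$ imply $\E\|Y_j\|_F^2\le CNT$. By Cauchy--Schwarz, $\|\Phi_k\|_F=O_p(\omega\sqrt{NT})$, which is the first claim.

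Since $w'U=I_r$, we have $\sum_jw_{jk}Y_j=X_k+\Xi_k$, where $\Xi_k$ has rows $(\bar\cE_{t-1}y_{t-1}/N)'$ and $\bar\cE_t:=\sum_jw_{jk}\cE_{j,t}$. As $|w_{jk}|\le C/m$, Assumption \ref{as:dep}(iii) provides constants $\bar c_{ts}(p,p')$ with
\[
\big|\E[\bar\cE_t(p)\bar\cE_s(p')\mid\mathcal H]\big|\le\bar c_{ts}(p,p'),\qquad \sum_{p,p'}\bar c_{ts}(p,p')\le\frac{CN^2}m\varrho^{|t-s|}.
\]
Expanding the square, conditioning on $\mathcal H$ and using $\E|y_{it}y_{lt}|\le C$, we obtain $\E\|\Xi_k\|_F^2\le CT/m$. In the same way, if $A_t$ is the $t$-th row of $A$,
\[
\E\big[\ip A{\Xi_k}^2\mid\mathcal H\big]\le\frac Cm\max_{i,t}y_{it}^2\sum_{t,s}\varrho^{|t-s|}\|A_t\|\,\|A_s\|\le\frac Cm\Big(\sum_{i,t}y_{it}^4\Big)^{1/2}\|A\|_F^2.
\]
The right side is $O_p(\sqrt{NT}/m)=o_p(1)$. Since also $\|\Phi_k\|_F=o_p(1)$, the last claim follows.
\end{proof}

\begin{lemma}[Quadratic terms]\label{lem:noise}
Let Assumptions \ref{as:net}, \ref{as:err} and \ref{as:dep} hold, and suppose that $T/N\to0$ or that $\sigma_i^2=\sigma^2$ for all $i$. In the notation of Appendix \ref{app:th}:
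\begin{enumerate}
\item $\E\|x_k\|_F^2\le C$, $\E\|e\|_F^2\le C$ and $\|e\|^2=O_p(T^{-1}+N^{-1/2})$;
\item $\mu(e)=O_p(\kappa)$;
\item $\ip{x_k}{Q(e)}=o_p(\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S:=\mathrm{diag}(\sigma_1^2,\dots,\sigma_N^2)$. We compute moments of $\epsilon$ conditionally on $\mathcal C$, which leaves its law unchanged and fixes $L$. For $\mathcal C$-measurable $A$ and $B$, Assumptions \ref{as:err}(ii) and \ref{as:dep}(i) give
\begin{equation}\label{eq:qf}
\E[\tr(\epsilon'A\epsilon B)\mid\mathcal C]=\tr(A)\tr(BS),\qquad \Var(\tr(\epsilon'A\epsilon B)\mid\mathcal C)\le C\|A\|_F^2\|B\|_F^2.
\end{equation}
The form $\tr(\epsilon A\epsilon B)$ obeys the same variance bound and has mean $\sum_{i,t}\sigma_i^2A_{it}B_{it}$. Hence
\begin{equation}\label{eq:qf2}
\tr(\epsilon A\epsilon B)=O_p(\|A\|_F\|B\|_F).
\end{equation}

For part (i), the first two bounds follow from Assumptions \ref{as:net}(ii), \ref{as:err}(ii) and \ref{as:dep}(ii) and Cauchy--Schwarz. By \eqref{eq:qf}, $\epsilon\epsilon'$ has mean $\tr(S)I_T$, and each of its $T^2$ entries has variance at most $CN$. So $\|\epsilon\|^2=O_p(N+T\sqrt N)$, which is the third bound.

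For part (ii), let $v_1$ and $v_2$ be columns of $V_1$ and $V_2$, and let $a\in\mathbb R^T$ and $b\in\mathbb R^N$ be $\mathcal C$-measurable. By \eqref{eq:qf} and $M_Gv_1=0$,
\begin{equation}\label{eq:two}
\begin{aligned}
a'\epsilon^\perp\epsilon'v_1&\quad\text{has mean }0\text{ and variance at most }CN\|a\|^2,\\
v_2'\epsilon'\epsilon^\perp b&\quad\text{has mean }(T-q)\,v_2'SM_\Lambda b\text{ and variance at most }CT\|b\|^2.
\end{aligned}
\end{equation}
The vector $(T-q)M_\Lambda Sv_2$ has norm $o(\sqrt{NT})$: it is $O(T)$ in general, and it vanishes when $S=\sigma^2I$. Letting $a$ and $b$ run over the coordinate vectors shows that $\epsilon^\perp\epsilon'V_1$ and $V_2'\epsilon'\epsilon^\perp$ have norm $O_p(\sqrt{NT})$. Also $\|\epsilon V_2\|=O_p(\sqrt T)$ and $\|V_1'\epsilon\|=O_p(\sqrt N)$ by \eqref{eq:qf}. Thus $\mu(e)=\kappa^2\mu(\epsilon)=O_p(\kappa)$.

For part (iii), write $x_k=\bar x_k+\widetilde x_k$, where $\bar x_k:=\E[x_k\mid\mathcal C]$ and a tilde denotes the deviation from the mean given $\mathcal C$. By part (i), $\|\bar x_k\|_F=O_p(1)$. Apply \eqref{eq:qf2} to the first term of $Q(\epsilon)$ and \eqref{eq:two} to the other two. This gives
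\[
\ip{\bar x_k}{Q(e)}=\kappa^2\big\{O_p(1+\sqrt N+\sqrt T)+o_p(\sqrt{NT})\big\}=o_p(\kappa).
\]
By \eqref{eq:rank} and part (ii), $\ip{\widetilde x_k}{Q(e)}=\|\widetilde x_k\|\,O_p(\kappa)$. It remains to show that $\|\widetilde X_k\|=o_p(\sqrt{NT})$.

For the intercept, $\widetilde X_{r+2}=0$. For $k\le r$, Assumptions \ref{as:net}(ii) and \ref{as:dep}(ii) give
\[
\E\|\widetilde X_k\|_F^2\le N^{-2}\sum_{t=0}^{T-1}\E\big[\|F_{k,t}\|_F^2\,\|\Var(y_t\mid\mathcal C)\|\big]=o(NT).
\]
Finally, $\widetilde X_{r+1}$ consists of the row $\widetilde y_0'$ and the first $T-1$ rows of $\widetilde y=\theta\cdot\widetilde X+\epsilon$. Therefore
\[
(1-|\rho|)\,\|\widetilde X_{r+1}\|\le\|\widetilde y_0\|+\|\epsilon\|+\sum_{k\le r}|\beta_k|\,\|\widetilde X_k\|=o_p(\sqrt{NT}).\qedhere
\]
\end{proof}

\end{document}
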